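\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\MaxCorr}{\textup{\textsc{MaxCorr}}}

\title{Nonlinear Canonical Correlation Analysis is QMA-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
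Linear canonical correlation analysis (CCA) can be solved globally by a short sequence of least squares problems. We determine the complexity of CCA over all functions of the two views, whose value is the maximal correlation. Estimating it to inverse polynomial accuracy is complete for QMA, the quantum analogue of NP. This holds even when the views are the two layers of a bounded degree restricted Boltzmann machine whose Gibbs sampler mixes in polynomial time. For views related by a random permutation, a warm start makes the problem complete for BQP. The proofs place the entire spectrum of a quantum Hamiltonian at the top of the canonical correlations of a classical distribution. They also show that the spectral gap of Glauber dynamics for the Ising model, and the first excited energy of a frustration-free stoquastic Hamiltonian, are QMA-complete.
\end{abstract}

\section{Introduction}
\label{sec:intro}

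Canonical correlation analysis (CCA) seeks one feature of each of two views such that the two features are as correlated as possible. Let $(x,y)$ have distribution $p$ on $\{0,1\}^m\times\{0,1\}^m$, with positive marginals. The objective is
\begin{equation}\label{e:cca}
\max_{f,g}\ \E[f(x)g(y)]\qquad\text{s.t.}\quad \E f=\E g=0,\quad \E f^2=\E g^2=1 .
\end{equation}
Classical CCA restricts $f$ and $g$ to affine functions, and deep CCA~\cite{Andrew} restricts them to neural networks. Without restriction, \eqref{e:cca} is nonlinear or nonparametric CCA~\cite{BreimanFriedman,Michaeli}, and its value is the \emph{maximal correlation}~\cite{Renyi}. This is linear CCA on the one-hot encodings of the views, so it has the usual closed form. The matrix
\begin{equation}\label{e:T}
\T(x,y):=\frac{p(x,y)}{\sqrt{p(x)p(y)}}
\end{equation}
has singular values $1=\rho_0\ge\rho_1\ge\rho_2\ge\cdots$. The value $\rho_0$ belongs to the constant functions, the others are the canonical correlations, and the optimum of~\eqref{e:cca} is $\rho_1$.

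For linear features, Wang, Wang, Garber and Srebro~\cite{Wang16} showed that the nonconvexity of CCA is harmless. Their algorithms reach the global optimum through a sequence of least squares problems, and a random start costs only logarithmic factors more than a good one. We ask what remains of this picture for nonlinear features. To separate the question from statistical issues, we give the algorithm a full description of $p$, in one of two forms.
\begin{itemize}
\item A \emph{restricted Boltzmann machine} (RBM) is $p(x,y)\propto\exp(x^\top Wy+a^\top x+b^\top y)$ with rational parameters. Its degree is the largest number of nonzeros in a row or column of $W$.
\item A \emph{permutation pair} has $x$ uniform and $y=\pi_r(x)$ for an independent uniform string $r$. The map $(x,r)\mapsto(\pi_r(x),r)$ is given as a circuit of NOT, CNOT and Toffoli gates. Thus $y$ is a random invertible augmentation of $x$.
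\end{itemize}
The RBM is the binary counterpart of a Gaussian pair. If the same density is taken relative to the standard Gaussian measure, with $\norm{W}<1$, then linear features are optimal~\cite{Lancaster} and $\rho_1=\norm{W}$.

The problem \MaxCorr\ takes such a description, a threshold $\vartheta\ge0$, and $1/\epsilon$ in unary. It asks to distinguish $\rho_1\ge\vartheta+\epsilon$ from $\rho_1\le\vartheta$. Recall that BQP is the class of promise problems that a quantum computer solves in polynomial time, and QMA is the class whose positive instances it verifies in polynomial time from a quantum witness~\cite{Kitaev}. Our main result is the following (see its proof in Appendix~\ref{app:main}).

\begin{theorem}[Complexity of nonlinear CCA]\label{thm:main}
\MaxCorr\ is QMA-complete, both for permutation pairs and for RBMs. It remains so for RBMs of degree $\cO(1)$, with parameters of magnitude $\cO(\log m)$, whose Gibbs sampler mixes in $\poly(m)$ steps.
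\end{theorem}

NP-hardness for permutation pairs follows from coding theory~\cite{Vardy}. It leaves open that nonlinear CCA is a search for a small network that is merely hard to find. Theorem~\ref{thm:main} excludes this unless QMA lies in the polynomial hierarchy (Corollary~\ref{cor:networks}). We also show that for permutation pairs the problem with a warm start is BQP-complete (Theorem~\ref{thm:warm}). The distance between local and global convergence, a logarithmic factor for linear CCA, thus becomes the distance between BQP and QMA.

Since $1-\rho_1^2$ is the spectral gap of the two-block Gibbs sampler~\cite{LiuWongKong}, the result is also about Markov chains. QMA-completeness was known for the smallest eigenvalue of a classical chain~\cite{JGL} and for the gap of a quantum channel~\cite{BJLW}. To our knowledge it was not known for the gap of a classical chain. Table~\ref{t:summary} compares these results.

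\begin{table}[t]
\centering
\caption{Complexity of spectral problems at inverse polynomial additive accuracy.}
\label{t:summary}
\begin{tabular}{|c|l|c|}\hline
Source & Quantity & Complexity\\ \hline\hline
\cite{Wang16} & Linear CCA & polynomial time\\
\cite{Vardy} & $\rho_1$ of a permutation pair & NP-hard\\
\cite{BDOT} & Ground energy, stoquastic Hamiltonian & in AM\\
\cite{JGL} & Smallest eigenvalue, symmetric Markov matrix & QMA-complete\\
\cite{BJLW} & Second singular value, quantum channel & QMA-complete\\ \hline
 & $\rho_1$ of a permutation pair or an RBM & QMA-complete\\
This work & $\rho_1$ of a permutation pair, with a warm start & BQP-complete\\
 & Spectral gap, Ising Glauber dynamics & QMA-complete\\
 & First excited energy, stoquastic frustration-free & QMA-complete\\ \hline
\end{tabular}
\end{table}

\medskip\noindent\textbf{Notations\ } For a bit string $\sigma$, we write $\sigma^i$ for $\sigma$ with bit $i$ flipped and $\sigma_I$ for its restriction to $I$. A continuous time chain with jump rates $k(u,v)$ has generator $(\cL f)(u)=\sum_v k(u,v)(f(u)-f(v))$. Reversibility always refers to a positive measure. The eigenvalues of a positive semidefinite operator, such as a reversible generator, are denoted $\lambda_0\le\lambda_1\le\cdots$. The eigenvalues of the matrix $H$ below are denoted $h_1\ge h_2\ge\cdots$.

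\section{Motivation: Alternating least squares over all functions}
\label{sec:motivation}

\begin{algorithm}[t]
\caption{Alternating least squares for~\eqref{e:cca}.}
\label{alg:als}
\begin{algorithmic}
\STATE Start from functions $f_0,g_0$ of mean $0$ and variance $1$.
\FOR{$t=1,2,\dots$}
\STATE $f_t(x)\leftarrow\E[g_{t-1}(y)\mid x]$,\qquad $g_t(y)\leftarrow\E[f_{t-1}(x)\mid y]$
\STATE Rescale $f_t$ and $g_t$ to variance $1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Over all functions, the solution of a least squares problem is a conditional expectation. Alternating least squares then becomes Algorithm~\ref{alg:als}, the method of alternating conditional expectations~\cite{BreimanFriedman}. Suppose that $\rho_1>\rho_2$, let $(f^*,g^*)$ be optimal, and define the initial alignment
\[
\mu:=\min\left((\E f_0f^*)^2,\ (\E g_0g^*)^2\right).
\]
By~\cite[Theorem~1]{Wang16}, both alignments reach $1-\eta$ after $\lceil\frac{\rho_1^2}{\rho_1^2-\rho_2^2}\log\frac1{\mu\eta}\rceil$ iterations. A random start has $\log(1/\mu)=\cO(m)$. So polynomially many iterations suffice when the gap is inverse polynomial, and for an RBM each of them averages over a product distribution.

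The difficulty is to store the iterates, which have $2^m$ entries. A quantum register can hold them, and this gives the upper bound in Theorem~\ref{thm:main} (see its proof in Appendix~\ref{app:membership}).

\begin{lemma}\label{lem:membership}
\MaxCorr\ is in QMA for RBMs and for permutation pairs.
\end{lemma}

\paragraph{Remarks} One might expect a classical upper bound, because $\T$ is nonnegative. The top eigenvalue of a local nonnegative matrix can indeed be certified by an Arthur--Merlin protocol~\cite{BDOT}, and centering removes only one singular vector from $\T$. The usual way to put signs into a nonnegative matrix is to pass to a double cover~\cite{JGL}. The cover contains the signed matrix together with its entrywise absolute value, and the latter can have exponentially many eigenvalues above the one of interest. We need a construction in which only the constant function lies above it.

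\section{Our reductions}
\label{sec:reductions}

\subsection{Reduction I: Noisy quadratic polynomials}
\label{sec:quadratic}

Let $a\in\F^n$, and let $\ell:\F^n\to\F$ be an affine function with $\ell(z+a)=\ell(z)$ for all $z$. Define a symmetric matrix acting on vectors $\psi:\F^n\to\R$ by
\[
(P_{a,\ell}\psi)(z):=(-1)^{\ell(z)}\psi(z+a).
\]
These are the real symmetric Pauli matrices on $n$ qubits, with either sign. A \emph{Pauli average} is a matrix
\[
H=\frac1K\sum_{j=1}^KP_{a_j,\ell_j},
\]
given by its list of terms, where $K$ is a power of two. Clearly $\norm{H}\le1$. Every real local Hamiltonian has this form up to scaling and rounding, so estimating $h_1$ is QMA-hard (Appendix~\ref{app:main}).

Both of our views take values in the space $\cQ$ of functions $\F^n\to\F$ of degree at most two. An element of $\cQ$ is stored as its $m=1+n+\binom n2$ coefficients. Algorithm~\ref{alg:pair} obtains the second view from the first by a shift of the argument, an affine offset, and a product of two random affine functions.

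\begin{algorithm}[t]
\caption{Sampling the two views associated with a Pauli average $H$.}
\label{alg:pair}
\begin{algorithmic}
\STATE Draw $x$ uniformly from $\cQ$.
\STATE With probability $3/4$ set $(a,\ell)\leftarrow(0,0)$; otherwise set $(a,\ell)\leftarrow(a_j,\ell_j)$ for a uniform $j$.
\STATE Draw independent uniform affine functions $\ell',\ell'':\F^n\to\F$.
\STATE Output $x$ and the polynomial $y(z):=x(z+a)+\ell(z)+\ell'(z)\ell''(z)$.
\end{algorithmic}
\end{algorithm}

The canonical correlations of this pair can be computed exactly (see the proof in Appendix~\ref{app:exact}).

\begin{theorem}[Spectrum of Algorithm~\ref{alg:pair}]\label{thm:exact}
Algorithm~\ref{alg:pair} defines a permutation pair whose circuit is computable in time $\poly(n,K)$. Its matrix $\T$ is symmetric, and
\[
\rho_i=\frac{3+h_i}{8},\qquad i=1,\dots,2^n .
\]
These are also the $2^n$ largest eigenvalues of $\T$ after $1$. If $\psi$ is a unit eigenvector of $H$ for $h_i$, then $f=g=f_\psi$ is a canonical pair for $\rho_i$, where
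\begin{equation}\label{e:fpsi}
f_\psi(x):=\sum_{z\in\F^n}\psi(z)(-1)^{x(z)} .
\end{equation}
\end{theorem}

\noindent\textbf{The role of the noise\ } Adding $\ell'\ell''$ multiplies each of the $2^n$ features $(-1)^{x(z)}$ by $1/2$ in expectation, and every other nonconstant character of $\cQ$ by at most $1/4$. On the span of these features, the remaining operations act as Pauli matrices. In particular, adding the constant $1$ to $x$ is a permutation of $\cQ$ that acts on the span as $-I$.

\medskip\noindent\textbf{Connection to previous work\ } The noise operator is essentially the degree two case of the short code graph of Barak et al.~\cite{ShortCode}, whose leading eigenfunctions are the evaluations of a polynomial. Rank-one matrices are isolated in a related way in~\cite{AustrinKhot}. The new step is to use this eigenspace as the state space of $n$ qubits.

\subsubsection{Warm starts}
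\label{sec:warm}

Local convergence results for CCA, such as~\cite{Ma}, assume a singular value gap and a good initialization. Accordingly, in \emph{warm-started} \MaxCorr\ the input also contains Boolean circuits for $\pm1$-valued functions $f_0,g_0$, and we are promised that $\rho_1-\rho_2\ge\epsilon$ and $\mu\ge\epsilon$. The next theorem is proved in Appendix~\ref{app:warm}.

\begin{theorem}[Complexity with a warm start]\label{thm:warm}
Warm-started \MaxCorr\ is BQP-complete for permutation pairs. It remains BQP-hard when $\mu\ge0.99$ and $(f_0,g_0)$ is an optimal solution of linear CCA.
\end{theorem}

\paragraph{Remarks} On the hard instances, linear CCA already finds features that are $99\%$ aligned with the nonlinear optimum, and Algorithm~\ref{alg:als} converges from them in polynomially many iterations. Computing the value that it converges to is nevertheless as hard as simulating a quantum computer.

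\subsection{Reduction II: From permutation pairs to Boltzmann machines}
\label{sec:rbm}

Algorithm~\ref{alg:pair} changes many bits at once. We now reproduce its leading spectrum with pairwise interactions. The reduction treats $\T$ as a Markov chain and replaces it by slower and simpler chains. Every state matters here, because a trap of exponentially small probability would create a canonical correlation close to $1$. We therefore design each chain to recover quickly from every configuration of its bits.

\subsubsection{Phase I: single bit updates with a product distribution}

We place the gates of the circuit along a path. Tokens enter rarely at the two ends, perform random walks, and apply a gate whenever they cross it. A token that traverses the path applies the circuit or its inverse, and a token that turns back undoes its work. Next, each of the resulting local moves receives a switch. While the switch is on, the bits involved are resampled one at a time. The switch can change state only at the two endpoints of the move. The outcome is a chain that updates one bit at a time and is reversible for a product distribution.

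\subsubsection{Phase II: pairwise interactions}

The rate at which a bit is updated still depends on several other bits. We encode this dependence by auxiliary spins, each of which recognizes one local pattern and holds it in place. This gives an Ising model. Finally we take two strongly coupled copies of its spins as the two views.

Let $\cL_{\mathrm{Gl}}$ be the generator of \emph{Glauber dynamics} for the resulting RBM, which resamples each of the $2m$ spins from its conditional distribution at rate $1$. The two phases give the following guarantee (see its proof in Appendix~\ref{app:rbm}).

\begin{theorem}[Spectrum of the RBM]\label{thm:rbm}
Let $H$ be a Pauli average, let $\epsilon\in(0,1)$, and put $s=n+K+1/\epsilon$. In time $\poly(s)$ one can compute a number $\gamma\ge1/\poly(s)$ and an RBM with $s\le m\le\poly(s)$, degree $\cO(1)$ and parameters of magnitude $\cO(\log s)$, such that for $i=1,\dots,2^n$,
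\[
\abs{\frac{1-\rho_i}{\gamma}-(5-h_i)}\le\epsilon,\qquad
\abs{\frac{\lambda_i(\cL_{\mathrm{Gl}})}{\gamma}-(5-h_i)}\le\epsilon .
\]
\end{theorem}

\section{Consequences}
\label{sec:consequences}

The first consequence concerns the representation of the optimal features. It applies to finite precision networks of any depth and architecture, and to any training method. Both corollaries are proved in Appendix~\ref{app:main}.

\begin{corollary}[Networks do not attain the optimum]\label{cor:networks}
Suppose that for every RBM of the restricted kind in Theorem~\ref{thm:main} and every $\epsilon>0$, there are Boolean circuits of size $\poly(m,1/\epsilon)$ computing integer valued features whose correlation is at least $\rho_1-\epsilon$. Then $\mathrm{QMA}\subseteq\Sigma_3^p$.
\end{corollary}

This inclusion would put BQP in the polynomial hierarchy, which is false relative to an oracle~\cite{RazTal}.

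For the second consequence, recall that a local Hamiltonian is \emph{stoquastic} if its terms have nonpositive off-diagonal entries. It is \emph{frustration-free} if its terms are positive semidefinite and have a common null vector.

\begin{corollary}[Spectral gaps]\label{cor:gaps}
Distinguishing $\lambda_1\le\vartheta$ from $\lambda_1\ge\vartheta+\epsilon$, with $1/\epsilon$ in unary, is QMA-complete for
\begin{enumerate}
\item[(i)] Glauber dynamics of Ising models, even on bipartite graphs of bounded degree and with polynomial mixing time;
\item[(ii)] $5$-local stoquastic frustration-free Hamiltonians, even when the ground state is unique and is a given product state.
\end{enumerate}
\end{corollary}

The classical upper bound of~\cite{BDOT} for stoquastic Hamiltonians therefore fails already at the first excited state, unless $\mathrm{QMA}\subseteq\mathrm{AM}$.

\medskip\noindent\textbf{Extension to constant accuracy\ } Our results concern inverse polynomial accuracy, and the QMA-hard instances carry no promise on $\rho_1-\rho_2$. We do not determine the complexity at constant accuracy. However, Theorem~\ref{thm:exact} loses only a factor of $8$. Any hardness result for Pauli averages at constant accuracy, such as the one predicted by the quantum PCP conjecture~\cite{qPCP}, would transfer directly to permutation pairs.

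\appendix

\section{Proof of Lemma~\ref{lem:membership}}
\label{app:membership}

\begin{proof}
As in~\cite{Szegedy}, we write $\T=V_1^\top V_2$ for two isometries. For an RBM, take
\[
V_1\ket x=\sum_y\sqrt{p(y\mid x)}\,\ket{x,y},\qquad V_2\ket y=\sum_x\sqrt{p(x\mid y)}\,\ket{x,y}.
\]
The conditional distributions are explicit product distributions, so controlled rotations implement $V_1$ and $V_2$ with negligible error. For a permutation pair with $k$ random bits, take
\[
V_1\ket x=2^{-k/2}\sum_r\ket{x,r},\qquad V_2\ket y=2^{-k/2}\sum_r\ket{\pi_r^{-1}(y),r}.
\]
Consider the test that applies $V_2$, undoes the circuit for $V_1$, and accepts if the ancillas of that circuit are zero. It accepts a state $\phi$ with probability $\norm{\T\phi}^2$.

We remove the trivial singular value by an antisymmetric witness, an idea used for excited states in~\cite{JGL}. The verifier receives two registers, measures the operator that swaps them, and rejects unless the outcome is $-1$. It then runs the test on both registers and accepts if both accept. The largest acceptance probability is the top eigenvalue of $\T^\top\T\otimes\T^\top\T$ on the antisymmetric subspace, which is $\rho_0^2\rho_1^2=\rho_1^2$. The two cases differ by at least $\epsilon^2$, and an inverse polynomial difference suffices for membership in QMA~\cite{Kitaev}.
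\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

\begin{proof}
\textbf{(i) The circuit.} The map $x\mapsto x(\cdot+a)$ is unitriangular on the coefficients of $x$, so it is a product of CNOT gates. Adding $\ell$ takes NOT gates. The choice of $(a,\ell)$ uses $2+\log_2K$ bits of $r$, and we control the gates of each term on the corresponding value of these bits. A NOT gate with many controls is a short product of Toffoli gates, given extra bits in an arbitrary state that are restored afterwards~\cite[Lemma~7.2]{Barenco}. We include these bits in $r$. Finally, adding $\ell'\ell''$ takes Toffoli gates controlled by the coefficients of $\ell'$ and $\ell''$, which are also part of $r$.

Both marginals are uniform, so $(\T f)(x)=\E[f(y)\mid x]$. Hence $\T=AB$, where
\[
(Af)(x):=\E_{a,\ell}\,f\big(x(\cdot+a)+\ell\big),\qquad (Bf)(x):=\E_{\ell',\ell''}\,f(x+\ell'\ell'').
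\]

\textbf{(ii) The spectrum of $B$.} The characters $\chi_\Lambda(x)=(-1)^{\Lambda(x)}$, for linear maps $\Lambda:\cQ\to\F$, are an orthonormal basis of the functions on $\cQ$. Let $M_\Lambda(\ell',\ell''):=\Lambda(\ell'\ell'')$, a symmetric bilinear form on the affine functions. The average of $(-1)^{M_\Lambda(\ell',\ell'')}$ over $\ell''$ is $1$ if $\ell'$ lies in the kernel of $M_\Lambda$, and $0$ otherwise. Therefore
\[
B\chi_\Lambda=2^{-\operatorname{rank}M_\Lambda}\,\chi_\Lambda .
\]
The products $\ell'\ell''$ span $\cQ$, so $M_\Lambda$ determines $\Lambda$. In particular, only $\Lambda=0$ has rank zero.

Suppose that the rank is one. By symmetry, $M_\Lambda(\ell',\ell'')=\varphi(\ell')\varphi(\ell'')$ for a nonzero linear functional $\varphi$. The functions $\ell'\cdot\ell'$ and $\ell'\cdot1$ are equal, so $\varphi(\ell')=\varphi(\ell')\varphi(1)$ for all $\ell'$. This forces $\varphi(1)=1$. A linear functional on affine functions with $\varphi(1)=1$ is evaluation at a point $z$, namely the point whose coordinates are the values of $\varphi$ on the coordinate functions. It follows that $\Lambda(x)=x(z)$. Conversely, every evaluation has rank one.

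Let $\cD$ be the span of the $2^n$ distinct characters $(-1)^{x(z)}$, and let $\cD'$ be the orthogonal complement of $\cD$ and the constants. We have shown that $B=\frac12I$ on $\cD$, and that $B$ preserves $\cD'$ and has norm at most $\frac14$ there. The map $\psi\mapsto f_\psi$ in~\eqref{e:fpsi} is an isometry onto $\cD$.

\textbf{(iii) The action of $A$.} Since $\ell(z+a)=\ell(z)$, the map $x\mapsto x(\cdot+a)+\ell$ is an involution of $\cQ$. Thus $A$ is symmetric and $\norm A\le1$. It commutes with $B$ because the distribution of $\ell'\ell''$ is invariant under shifts of the argument. So $\T$ is symmetric. Substituting $z+a$ for $z$ gives
\[
f_\psi\big(x(\cdot+a)+\ell\big)=\sum_z\psi(z+a)(-1)^{\ell(z)}(-1)^{x(z)}=f_{P_{a,\ell}\psi}(x).
\]
Hence $A$ preserves $\cD$ and acts on it as $(3I+H)/4$. It fixes the constants, and by symmetry it preserves $\cD'$.

Consequently $\T$ acts on $\cD$ as $(3I+H)/8\succeq\frac14I$, and it has norm at most $\frac14$ on $\cD'$. All claims follow.
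\end{proof}

\section{Proof of Theorem~\ref{thm:rbm}}
\label{app:rbm}

\subsection{Auxiliary lemmas}

The first lemma compares chains with similar rates. Their stationary distributions may differ.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\cL,\cL'$ be reversible generators on the same set, with rates $k,k'$ whose totals from each state are at most $R$. If $\sum_{v\ne u}|k(u,v)-k'(u,v)|\le\beta$ for all $u$, then $|\lambda_i(\cL)-\lambda_i(\cL')|\le\beta+2\sqrt{R\beta}$ for all $i$.
\end{lemma}
\begin{proof}
By reversibility, $\cL$ is similar to the symmetric matrix with the same diagonal and with off-diagonal entries $-\sqrt{k(u,v)k(v,u)}$. The same holds for $\cL'$. The diagonals differ by at most $\beta$. With $d=|k-k'|$, the off-diagonal entries differ by at most
\[
\sqrt{k(u,v)\,d(v,u)}+\sqrt{d(u,v)\,k'(v,u)} .
\]
By Cauchy--Schwarz, $\sum_{u\ne v}|f(u)|\,|g(v)|\sqrt{k(u,v)d(v,u)}\le\sqrt{R\beta}\,\norm f\norm g$, and likewise for the second term. Weyl's inequality completes the proof.
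\end{proof}

The second lemma is a form of the projection lemma of~\cite{KKR}. We use it to average over variables that are updated quickly.

\begin{lemma}[Averaging]\label{lem:average}
Let $A,F\succeq0$, where $\norm A\le R$ and the nonzero eigenvalues of $F$ are at least $1$. Let $\bar A$ be the compression of $A$ to $\ker F$. For $\Gamma\ge2R$ and $i<\dim\ker F$,
\[
\lambda_i(\bar A)-2R^2/\Gamma\le\lambda_i(A+\Gamma F)\le\lambda_i(\bar A).
\]
\end{lemma}
\begin{proof}
The upper bound is the min-max principle. For $f\in\ker F$ and $g\perp\ker F$, the quadratic form of $A+\Gamma F$ at $f+g$ is at least
\[
\langle f,\bar Af\rangle-2R\norm f\norm g+\Gamma\norm g^2\ \ge\ \langle f,\bar Af\rangle-\tfrac{2R^2}{\Gamma}\norm f^2+\tfrac\Gamma2\norm g^2 .
\]
Since $\Gamma/2\ge\norm{\bar A}$, the lowest eigenvalues of the last form are $\lambda_i(\bar A)-2R^2/\Gamma$.
\end{proof}

The third lemma removes short-lived states. It is a spectral statement about the trace process used in the theory of metastability~\cite{BeltranLandim}.

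\begin{lemma}[Elimination]\label{lem:eliminate}
Let $\cL$ be a reversible generator with rates $k_{\rm fast}+k_{\rm slow}$, and let $\cR$ be a set of states. Assume the following.
\begin{itemize}
\item The total slow rate from every state is at most $\eta$.
\item There are no fast jumps from states of $\cR$.
\item The chain with only the fast jumps reaches $\cR$ from every state in mean time at most $\tau$, where $\eta\tau\le1/4$.
\end{itemize}
Define the reduced generator $\bar\cL$ on $\cR$ by the rates
\begin{equation}\label{e:reduced}
\bar k(u,v):=\sum_wk_{\rm slow}(u,w)\,\Pr[\text{the fast chain started at $w$ stops at $v$}],
\end{equation}
and suppose that it is reversible. Then $|\lambda_i(\cL)-\lambda_i(\bar\cL)|\le16\,\eta\sqrt{\eta\tau}$ for all $i<|\cR|$.
\end{lemma}
\begin{proof}
View the mean absorption time of the fast chain as a function of the state. It takes values in $[0,\tau]$, and outside $\cR$ its drift under the full chain is at most $-1+\eta\tau\le-1/2$. So the full chain reaches $\cR$ in mean time at most $2\tau$.

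Work in $L^2$ of the reversible measure, and split $\cL=\left[\begin{smallmatrix}A&B\\B^*&C\end{smallmatrix}\right]$ according to $\cR$ and its complement. The absolute row sums of $A$ are at most $2\eta$, so $\norm A\le2\eta$. The matrix $C^{-1}$ is nonnegative and its row sums are the mean hitting times, so $C\succeq\frac1{2\tau}I\succeq2\eta I$. Put $S=A-BC^{-1}B^*$ and $N=C^{-1}B^*$. Since $\cL\succeq0$, we have $0\preceq S\preceq A$, and
\[
N^*N\preceq2\tau\,BC^{-1}B^*\preceq2\tau A\preceq4\eta\tau I .
\]
Now $\cL=M^*(S\oplus C)M$ with $M(f,g)=(f,g+Nf)$, and both $M$ and $M^{-1}$ have norm at most $1+\norm N\le2$. The lowest $|\cR|$ eigenvalues of $S\oplus C$ are those of $S$. The min-max principle gives
\[
|\lambda_i(\cL)-\lambda_i(S)|\le\big((1+\norm N)^2-1\big)\,2\eta\le12\,\eta\sqrt{\eta\tau}.
\]

The function $-Nf$ is the harmonic extension of $f$ from $\cR$. Hence $S$ is a reversible generator, and its rates are given by~\eqref{e:reduced} with the hitting distribution of the full chain in place of that of the fast chain. The two chains can be coupled until the first slow jump, which precedes absorption with probability at most $\eta\tau$. So Lemma~\ref{lem:compare} applies to $S$ and $\bar\cL$ with $R=\eta$ and $\beta=2\eta^2\tau$. It gives $|\lambda_i(S)-\lambda_i(\bar\cL)|\le4\eta\sqrt{\eta\tau}$.
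\end{proof}

We construct a sequence of chains on bit strings. The \emph{size} of a chain is a bound on its number of bits and gates, its positive parameters, and their reciprocals. We say that $\cL'$ \emph{simulates} $\cL$ if, for any tolerance $\epsilon$, we can choose the parameters of $\cL'$ and a scale $\gamma$ such that
\[
|\lambda_i(\cL')/\gamma-\lambda_i(\cL)|\le\epsilon\qquad\text{for every eigenvalue $\lambda_i(\cL)$ of $\cL$}.
\]
We require the size of $\cL'$, the time to construct it, $\gamma$ and $1/\gamma$ to be polynomial in $1/\epsilon$ and the size of $\cL$. A fixed number of simulations can be composed: if the next one has tolerance $\gamma\epsilon$, the scales multiply and the total error is $2\epsilon$. Within each step, $\poly$ denotes a polynomial in quantities that have already been fixed. It never depends on the parameter that is about to be chosen.

We start from $\cL_0:=2(I-\T)$, with $\T$ from Theorem~\ref{thm:exact}. It satisfies
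\begin{equation}\label{e:L0}
\lambda_i(\cL_0)=(5-h_i)/4,\qquad i=1,\dots,2^n .
\end{equation}

\subsection{Analysis of Phase I}

\paragraph{Step 1: a single permutation.}
We first rewrite the circuit for $(x,r)\mapsto(\pi_r(x),r)$ so that every bit is touched by at most three gates. Replace a wire that is used $k$ times by cells $0,1,\dots,k$, where cell $0$ holds its input. Before the $j$-th use, swap cells $j-1$ and $j$, and let the gate act on cell $j$. At the end, swap cells $k$ and $0$. Whatever the other cells contain, the cells numbered $0$ undergo the original circuit.

Write the new circuit as $G=g_{L-1}\cdots g_1$, padded with gates that act on no bits so that $L\ge s$. Each $g_t$ is an involution on at most three bits. Write a state as $(x,w)$, where $w$ consists of $r$ and the extra cells.

The chain $\cL_1$ applies $G$ and $G^{-1}$ at rate $1$ each, and flips each bit of $w$ at rate $\Gamma$. It is reversible for the uniform distribution. The flips contribute $\Gamma F$, where $F$ has spectral gap $2$ and $\ker F$ consists of the functions of $x$. On these functions, composition with $G$ compresses to $\T$, and composition with $G^{-1}$ compresses to $\T^\top=\T$. By Lemma~\ref{lem:average} with $R=4$, the chain $\cL_1$ simulates $\cL_0$.

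\paragraph{Step 2: local moves.}
Add bits $o_1,\dots,o_L$ that mark the positions of tokens on a path. The chain $\cL_2$ has the following jumps, where $q$ is small.
\begin{itemize}
\item Fast: if $o_t\ne o_{t+1}$, then at rate $1$ exchange these two bits and apply $g_t$. A token at site $1$ or site $L$ is removed at rate $1$.
\item Slow: each of the sites $1$ and $L$, if empty, receives a token at rate $q$. Each bit of $w$ flips at rate $q\Gamma/(L+1)$.
\end{itemize}
This chain is reversible for the product distribution $\nu$ in which $(x,w)$ is uniform and each $o_t$ has odds $q$ of being $1$.

Let $\cR$ be the set of states without tokens. Under the fast chain, $o_t$ has drift $o_{t-1}+o_{t+1}-2o_t$, with the convention $o_0=o_{L+1}=0$. So $\sum_tt(L+1-t)o_t$ has drift $-2\sum_to_t$, and we may take $\tau=L^3$.

A single token inserted at site $1$ performs a simple random walk that is absorbed at $0$ or $L+1$. With probability $1/(L+1)$ it leaves on the right, having applied $G$. Otherwise it leaves on the left, having applied the identity. A token inserted at site $L$ applies $G^{-1}$ with the same probability $1/(L+1)$. The reduced generator is therefore exactly $\frac q{L+1}\cL_1$.

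Since $\eta\le q\cdot\poly$, the error in Lemma~\ref{lem:eliminate}, divided by the scale $q/(L+1)$, is at most $\sqrt q\cdot\poly$. Hence $\cL_2$ simulates $\cL_1$.

\paragraph{Step 3: one bit at a time.}
Denote the state of $\cL_2$ by $\sigma$. This chain is a sum of \emph{moves}. Move $j$ has a set $I_j$ of at most five bits and two distinct patterns $\alpha_j,\beta_j$ on $I_j$. It changes $\alpha_j$ to $\beta_j$ at rate $a_j$ and back at rate $b_j$, where $\nu(\alpha_j)a_j=\nu(\beta_j)b_j$. Every bit belongs to $\cO(1)$ moves. Add a switch bit $u_j$ for each move, and define $\cL_3$ as follows.
\begin{itemize}
\item Fast: for each $j$ with $u_j=1$, every bit $i\in I_j$ is resampled from its marginal $\nu_i$ at rate $1$. If in addition $\sigma_{I_j}\in\{\alpha_j,\beta_j\}$, then $u_j$ turns off at rate $1$.
\item Slow: if $u_j=0$ and $\sigma_{I_j}\in\{\alpha_j,\beta_j\}$, then $u_j$ turns on at rate $q_j$.
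\end{itemize}
This chain is reversible for $\nu$ times the product distribution in which $u_j$ has odds $q_j$. Let $\cR$ be the set of states with all switches off.

If $u_j=1$, some sequence of at most six fast jumps turns it off: set $\sigma_{I_j}$ to $\alpha_j$, then change the switch. Each of these jumps has rate at least $1/\poly$, and the total fast rate is at most $\poly$. So the fast chain follows this sequence with probability at least $1/\poly$. Its mean holding times outside $\cR$ are at most $\poly$, and it never turns a switch on. Hence $\tau\le\poly$.

Suppose now that only switch $j$ is on. Let $p_j$ be the probability that the fast chain started at $\alpha_j$ stops at $\beta_j$, and let $p_j'$ be the probability of the reverse event. They are the solutions of a linear system of constant size, and the same path argument gives $p_j\ge1/\poly$. They are the $(\alpha_j,\beta_j)$ and $(\beta_j,\alpha_j)$ entries of the Green's function of a $\nu$-reversible chain that is killed at rate $1$ on $\{\alpha_j,\beta_j\}$. Therefore $\nu(\alpha_j)p_j=\nu(\beta_j)p_j'$.

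Choose $q_j=q'a_j/p_j$ for a small $q'$. Then $q_jp_j=q'a_j$ and $q_jp_j'=q'b_j$, so the reduced generator is exactly $q'\cL_2$. Since $\eta\le q'\cdot\poly$, Lemma~\ref{lem:eliminate} shows that $\cL_3$ simulates $\cL_2$.

\subsection{Analysis of Phase II}

From now on, $\sigma$ and $\nu$ include the switches. The chain $\cL_3$ resamples bit $i$ from $\nu_i$ at a rate $c_i(\sigma_{N_i})$, where $i\notin N_i$. That is, it flips bit $i$ at rate
\begin{equation}\label{e:kcm}
c_i(\sigma_{N_i})\,\nu_i(1-\sigma_i).
\end{equation}
Both $|N_i|$ and $d_i:=|\{i':i\in N_{i'}\}|$ are $\cO(1)$. Adding a small number to every $c_i$ preserves $\nu$ and changes the generator in norm by at most that number times the number of bits. After doing so and rescaling time, we may assume that $\delta\le c_i\le1$ with $\delta\ge1/\poly$.

\paragraph{Step 4: an Ising model.}
For every bit $i$, introduce the following auxiliary spins. Each spin $j$ has a set $I_j$, a pattern on $I_j$, and a number $r_j\in[\delta/2,1/2]$.
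\begin{itemize}
\item One spin for every pattern on $N_i\cup\{i\}$, with $r_j=c_i/2$ evaluated at that pattern.
\item One spin for every pattern on $N_i$, with $r_j=\delta/(2c_i)$ evaluated at that pattern.
\end{itemize}
Let $D_j(\sigma)$ be the Hamming distance from $\sigma_{I_j}$ to the pattern of spin $j$. For a small $\zeta>0$, define a distribution on $\xi=(\sigma,e)$, where $e_j\in\{0,1\}$ is the value of spin $j$, by
\[
\varpi(\sigma,e)\propto\nu(\sigma)\prod_j\omega_j(\sigma)^{e_j},\qquad \omega_j(\sigma):=(r_j^{-1}-1)\,\zeta^{D_j(\sigma)} .
\]
Since $D_j$ is affine, $\log\varpi$ is quadratic. So $\varpi$ is an Ising model of bounded degree, and its parameters are logarithms of numbers between $1/\poly$ and $\poly$ once $\zeta$ is fixed. Let $\cL_4$ flip each spin $i$ of $\xi$ at rate
\begin{equation}\label{e:sqrt}
k_i(\xi):=v_i\sqrt{\varpi(\xi^i)/\varpi(\xi)} .
\end{equation}
This chain is reversible for $\varpi$. We take $v_i=2(4/\delta)^{d_i}\sqrt{\nu_i(0)\nu_i(1)}$ for the bits of $\sigma$, and a large common value $\Gamma'$ for the auxiliary spins.

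Given $\sigma$, the auxiliary spins are independent two-state chains with gaps $\Gamma'(\omega_j^{1/2}+\omega_j^{-1/2})\ge\Gamma'$. The kernel of their generator consists of the functions of $\sigma$. The compression of the remaining part of $\cL_4$ to this kernel is a reversible generator $\bar\cL_4$, whose rates are the averages of~\eqref{e:sqrt} over $e$ given $\sigma$:
\[
\bar k_i(\sigma)=2(4/\delta)^{d_i}\,\nu_i(1-\sigma_i)\prod_{j:\,i\in I_j}\frac{1+\sqrt{\omega_j(\sigma)\omega_j(\sigma^i)}}{1+\omega_j(\sigma)} .
\]
If $i\in I_j$, then $\sigma$ and $\sigma^i$ cannot both match pattern $j$. So every numerator is $1+\cO(\sqrt\zeta/\delta)$. A denominator equals $1/r_j$ if $\sigma$ matches pattern $j$, and is $1+\cO(\zeta/\delta)$ otherwise.

We list the matched patterns whose sets contain $i$. Among the spins introduced for $i$ there is exactly one, with $r_j=c_i/2$. Among those introduced for each $i'$ with $i\in N_{i'}$ there are exactly two, and the product of their $r_j$ is $\delta/4$. Therefore
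\[
\bar k_i(\sigma)=\big(1+\cO(\sqrt\zeta/\delta)\big)\,c_i(\sigma_{N_i})\,\nu_i(1-\sigma_i),
\]
which approximates~\eqref{e:kcm}. Choose $\zeta$ so that Lemma~\ref{lem:compare} makes the spectra of $\bar\cL_4$ and $\cL_3$ close. The rates~\eqref{e:sqrt} of the bits of $\sigma$ are then at most $\poly$, because the degree is bounded. Finally choose $\Gamma'$ by Lemma~\ref{lem:average}. This shows that $\cL_4$ simulates $\cL_3$.

\paragraph{Step 5: the two views.}
Let $m$ be the number of spins of $\varpi$, so that $m\ge L\ge s$. Write $\varpi(\xi)\propto\exp(\xi^\top J\xi+2b^\top\xi)$, where $J$ is symmetric with zero diagonal. Let $R\le\poly$ bound the total rate of $\cL_4$. For a small $\theta\le1/(2R)$, define
\begin{equation}\label{e:rbm}
p(x,y)\propto\exp\big(x^\top Jy+b^\top x+b^\top y\big)\prod_{i=1}^m(\theta v_i)^{x_i+y_i-2x_iy_i}.
\end{equation}
This is an RBM of bounded degree, and $p(x,y)=p(y,x)$. Given $x$, the events $y_i\ne x_i$ are independent, with odds
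\[
\theta v_i\exp\big((1-2x_i)(Jx+b)_i\big)=\theta k_i(x).
\]

\emph{Canonical correlations.} The kernel $Q(x,y)=p(y\mid x)$ is reversible and is similar to the symmetric matrix $\T$ of~\eqref{e:rbm}. Its diagonal entries are at least $1-\theta R\ge1/2$, so its eigenvalues are nonnegative and equal $\rho_0,\rho_1,\dots$. We have $\theta k_i(x)(1-\theta R)\le Q(x,x^i)\le\theta k_i(x)$, and two or more bits change with probability at most $(\theta R)^2$. Thus Lemma~\ref{lem:compare} applies to $(I-Q)/\theta$ and $\cL_4$ with $\beta=2\theta R^2$, and
\begin{equation}\label{e:final1}
|(1-\rho_i)/\theta-\lambda_i(\cL_4)|\le\sqrt\theta\cdot\poly .
\end{equation}

\emph{Glauber dynamics.} Let $\cR=\{(x,y):x=y\}$. Call a flip slow if it makes a pair $(x_i,y_i)$ disagree, and fast if it makes the pair agree. The total slow rate is at most $\eta=2\theta R$. Every disagreeing pair is repaired at rate at least $1$, so we may take $\tau=m$.

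From $(x,x)$ the chain jumps to $(x,x^i)$ at rate $\theta k_i(x)/(1+\theta k_i(x))$. From there, the fast chain returns at rate $1/(1+\theta k_i(x))$ and proceeds to $(x^i,x^i)$ at rate $1/(1+\theta k_i(x^i))$. The route through $(x^i,x)$ is symmetric. So the reduced rate from $x$ to $x^i$ is
\[
\frac{2\theta k_i(x)}{2+\theta k_i(x)+\theta k_i(x^i)} .
\]
These rates are reversible for $\varpi$, and their total distance from the rates $\theta k_i(x)$ is at most $\theta^2R^2$. Lemmas~\ref{lem:eliminate} and~\ref{lem:compare} give
\begin{equation}\label{e:final2}
|\lambda_i(\cL_{\mathrm{Gl}})/\theta-\lambda_i(\cL_4)|\le\sqrt\theta\cdot\poly .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rbm}}]
Compose Steps 1--4, and choose $\theta$ so that the errors in~\eqref{e:final1} and~\eqref{e:final2} are small enough. By~\eqref{e:L0}, both claims hold with $\gamma$ equal to a quarter of the product of the scales. There are five steps, so all sizes are $\poly(s)$ and the parameters of~\eqref{e:rbm} have magnitude $\cO(\log s)$.

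It remains to round these parameters to rationals. With $\cO(\log(s/\epsilon'))$ digits, every probability changes by a factor $1\pm\epsilon'$. Each entry of the nonnegative matrix $\T$ then changes by a factor $1\pm\cO(\epsilon')$, so $\T$ changes by $\cO(\epsilon')$ in norm. Each Glauber rate changes by $\cO(\epsilon')$, and Lemma~\ref{lem:compare} applies. An inverse polynomial $\epsilon'$ suffices.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and its corollaries}
\label{app:main}

We first convert real local Hamiltonians to Pauli averages. On $k$ qubits, the $4^k$ matrices $\psi(z)\mapsto(-1)^{b\cdot z}\psi(z+a)$ are an orthogonal basis of the real matrices. They are symmetric if $a\cdot b=0$ and antisymmetric otherwise. Absorbing signs into the constant term of $\ell$, we can therefore write any real symmetric $\cO(1)$-local Hamiltonian as $\sum_j\alpha_jP_{a_j,\ell_j}$ with $\alpha_j\ge0$. If its terms have polynomially bounded norms, then $\sum_j\alpha_j\le\poly(n)$. Divide by this sum and round the weights to multiples of $1/K$. For any prescribed inverse polynomial error in norm, this gives a Pauli average with $K\le\poly(n)$.

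\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Membership is Lemma~\ref{lem:membership}. For hardness we use the theorem of Biamonte and Love~\cite{BiamonteLove}. It states that the following problem is QMA-complete: given a real linear combination of the Pauli matrices $X_i$, $Z_i$, $X_iX_j$ and $Z_iZ_j$ with polynomially bounded coefficients, decide whether its smallest eigenvalue is at most $\vartheta$ or at least $\vartheta+1/\poly(n)$. Negate this Hamiltonian and convert it as above. It follows that deciding whether $h_1$ lies above or below a given interval of inverse polynomial length is QMA-hard.

Theorem~\ref{thm:exact} reduces this problem to \MaxCorr\ for permutation pairs. Theorem~\ref{thm:rbm}, with $\epsilon$ equal to a quarter of the length of the interval, reduces it to \MaxCorr\ for RBMs. Since $h_1\le1$, these RBMs have $1-\rho_1\ge3\gamma$ and $\lambda_1(\cL_{\mathrm{Gl}})\ge3\gamma$. They also have $\log(1/\min p)=\cO(m\log m)$. Hence the two-block Gibbs sampler and Glauber dynamics both mix in polynomial time.
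\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:networks}}]
By Stockmeyer's theorem~\cite{Stockmeyer}, the sum of a nonnegative function given by a circuit can be approximated within a factor $1\pm\epsilon'$, in time polynomial in $1/\epsilon'$ and the circuit size, with a $\Sigma_2^p$ oracle. This applies to the partition function of the RBM. It also applies to any variance $\Var f=\frac12\E(f(x)-f(x'))^2$, where $x'$ is an independent copy of $x$.

Given nonconstant $f$ and $g$, compute such estimates $s_f,s_g$ of their standard deviations, and then estimate
\[
\Var\big(f(x)/s_f+g(y)/s_g\big)=2+2\,\mathrm{corr}(f,g)+\cO(\epsilon').
\]
So the correlation of two circuits can be computed to inverse polynomial accuracy with a $\Sigma_2^p$ oracle. On an instance of \MaxCorr, guess two circuits, estimate their correlation within $\epsilon/8$, and accept if the estimate exceeds $\vartheta+\epsilon/2$. The hypothesis, applied with $\epsilon/4$, provides an accepted guess for every positive instance. Negative instances have none. Thus a QMA-complete problem lies in $\Sigma_3^p$.
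\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:gaps}}]
(i) An RBM is a bipartite Ising model, so hardness follows from the second bound in Theorem~\ref{thm:rbm}. For membership, let the model have $N$ spins. The transition matrix $I-\cL_{\mathrm{Gl}}/N$ is an average of orthogonal projections and is thus positive semidefinite. So a stationary state and its successor have maximal correlation $1-\lambda_1/N$. Their conditional distributions have at most $N+1$ explicit atoms, and the proof of Lemma~\ref{lem:membership} applies.

(ii) Stop the construction after Step 2 and conjugate $\cL_2$ by $\mathrm{diag}(\sqrt\nu)$. Move $j$ becomes the term $\phi_j\phi_j^\top$ on at most five qubits, where $\phi_j=\sqrt{a_j}\ket{\alpha_j}-\sqrt{b_j}\ket{\beta_j}$. These terms are stoquastic and positive semidefinite, and they annihilate the product state $\sqrt\nu$. Since $\cL_2$ simulates $\cL_0$, equation~\eqref{e:L0} shows that $\lambda_1>0$ and that $\lambda_1$ determines $h_1$ to the required accuracy.

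For membership, let $H'$ be any frustration-free local Hamiltonian. The smallest eigenvalue of $H'\otimes I+I\otimes H'$ on the antisymmetric subspace is $\lambda_0+\lambda_1=\lambda_1$. The verifier checks antisymmetry and then runs the usual energy test~\cite{Kitaev}.
\end{proof}

\section{Proof of Theorem~\ref{thm:warm}}
\label{app:warm}

\begin{proof}
\textbf{(i) Membership.} Prepare $2^{-m/2}\sum_xf_0(x)\ket x$, measure the projection onto the uniform superposition, and discard the run if the outcome is positive. Then apply $V_1$ from Appendix~\ref{app:membership}. The product of the reflections about the ranges of $V_1$ and $V_2$ has eigenphases $\pm2\arccos\rho_i$ on the invariant subspace generated by the $i$-th singular vector~\cite{Szegedy}. Phase estimation therefore returns an estimate of some $\rho_i$ with $i\ge1$, within $\epsilon/4$ and with exponentially small failure probability. It selects $i=1$ with probability at least $\mu$. The largest estimate from $\cO(1/\epsilon)$ runs decides the instance.

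\textbf{(ii) Hardness.} It is BQP-hard to decide whether a circuit $U_L\cdots U_1$ of Hadamard, Toffoli and NOT gates, applied to $\ket{0\cdots0}$, rejects with probability $p_{\rm rej}\le1/3$ or $p_{\rm rej}\ge2/3$~\cite{Shi}. We use Kitaev's clock Hamiltonian~\cite{Kitaev} with a reweighted first step.

Encode time $t$ as $\ket t=\ket{1^t0^{L-t}}$. Let $H_{\rm clock}$ count the occurrences of $01$ in the clock. Let $H_{\rm in}$ count the work qubits equal to $1$ when the first clock bit is $0$. Put $\alpha_1=\alpha:=1/(20L)$, put $\alpha_t=1$ for $t\ge2$, and define
\[
H_0:=H_{\rm clock}+H_{\rm in}+\sum_{t=1}^LC_t^\top C_t,\qquad C_t:=\alpha_tU_t\otimes\langle t-1|-I\otimes\langle t| .
\]
As usual, $C_t$ reads only clock bit $t$ and its neighbors. Then $H_0$ is real and $6$-local. It preserves the span of the legal clock states and is at least $I$ on the complement.

On a legal state $\sum_tU_t\cdots U_1\psi_t\otimes\ket t$, the energy $E$ is at least
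\[
\norm{\psi_0-c\ket0}^2+\norm{\alpha\psi_0-\psi_1}^2+\sum_{t\ge2}\norm{\psi_{t-1}-\psi_t}^2,\qquad c:=\langle0|\psi_0\rangle .
\]
Thus $\norm{\psi_t-\alpha c\ket0}\le2\sqrt{LE}$ for $t\ge1$. The state is therefore within squared distance $5L^2E$ of a multiple of the null vector
\[
\phi:=\ket0\otimes\ket0+\alpha\sum_{t=1}^LU_t\cdots U_1\ket0\otimes\ket t .
\]
So $F:=5L^2H_0$ has kernel spanned by $\phi$, and its other eigenvalues are at least $1$. The angle between $\phi$ and the all-zero basis vector is at most $\alpha\sqrt L\le0.05$.

Let $A$ project onto the states whose last clock bit is $1$ and whose output qubit rejects, and put $\omega=\alpha^2/(1+\alpha^2L)$. By Lemma~\ref{lem:average}, the smallest eigenvalue of $A+\Gamma F$ is within $2/\Gamma$ of $\omega p_{\rm rej}$, and it is at most $1$. The next eigenvalue is at least $\Gamma$. The ground state has squared mass at most $1/\Gamma$ orthogonal to $\phi$. Take $\Gamma=10^4/\omega$, and convert $-(A+\Gamma F)$ to a Pauli average $H$ as in Appendix~\ref{app:main}, with a sufficiently small inverse polynomial rounding error. Then $h_1$ separates the two cases by $1/\poly$, we have $h_1-h_2\ge1/\poly$, and the top eigenvector $\psi$ makes an angle of at most $0.1$ with the all-zero basis vector. In particular, $\psi(0)^2\ge0.99$.

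Apply Theorem~\ref{thm:exact}, and let $f_0(x)=g_0(x)=(-1)^{x(0)}$. Then $\rho_1-\rho_2=(h_1-h_2)/8$ and $\mu=\psi(0)^2\ge0.99$.

Finally, $x(0)$ is the constant coefficient of $x$, so $f_0=1-2x(0)$ is an affine feature. Every other coefficient vanishes on the constant polynomial $1$, so it is not an evaluation, and its character lies in the space $\cD'$ of Appendix~\ref{app:exact}. The characters of the coefficients are an orthonormal basis of the centered affine features. In this basis the cross-covariance matrix is block diagonal. Its entry for $f_0$ is at least $1/4$, and the remaining block has norm at most $1/4$. Hence $(f_0,g_0)$ solves linear CCA.
\end{proof}

\section{Other related work}
\label{app:related}

For linear CCA, the guarantees of~\cite{Wang16} were obtained in parallel with those of~\cite{Ge} and were extended to gap-free accelerated rates in~\cite{AllenZhuLi}. These running times are polynomial in the number of features, which is $2^m$ in our setting.

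The NP-hardness in Table~\ref{t:summary} is a standard observation. Let $y=x$ with probability $1/2$, and otherwise add to $x$ a random column of the generator matrix of a binary code. Then $1-\rho_1$ is the relative minimum distance of the code, which is NP-hard to compute~\cite{Vardy}. For rapidly mixing chains given by circuits, \cite{BBM} shows that testing convergence in total variation from the worst start is coNP-hard and lies in coAM. Corollary~\ref{cor:gaps} concerns the precise asymptotic rate instead. For general local Hamiltonians, whose ground energy is unknown, the spectral gap problem is complete for $\mathrm{P}^{\mathrm{QMA}[\log]}$ under truth-table reductions; see~\cite{Yirka} and the references there. Theorem~\ref{thm:warm} is an analogue for classical distributions of the BQP-completeness of the guided local Hamiltonian problem~\cite{GharibianLeGall}.

Several ingredients of Reduction II are adapted from earlier constructions. The token path follows Brownian computation~\cite{Bennett} and the clock of~\cite{Kitaev}. Hidden units that recognize one pattern each appear in universal approximation results for RBMs~\cite{LeRouxBengio}, where they shape the distribution. We use them in pairs, so that they leave the distribution almost unchanged and shape the rates. The doubled model~\eqref{e:rbm} is a version of the probabilistic cellular automaton of~\cite{DaiPra}.

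\end{document}
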